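# The Price of Invariance in Density Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator that is minimax in every seminorm at once stays optimal under convolution, deconvolution and any other linear operation. This paper studies the smallest factor within which one estimator can attain all of these minimax risks, for identifiable models whose density class lies between two multiples of a compact symmetric convex set. When the set is an ellipsoid, the factor is determined up to constants for every error law. For Sobolev classes of order above 1/2 on the circle, it is bounded under normal and Cauchy errors and grows as a power of $n$ under ordinary smooth errors. For general sets with metric entropy of order $\epsilon^{-1/\sigma}$, $\sigma>1/2$, and a mild approximation property, it lies between $n^{1/(8\sigma+2)}$ and $n^{1/(6\sigma+1)}$ up to logarithms. Both exponents are attained when $\sigma\ge1$.

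**Key Words and Phrases:** Convex classes, deconvolution, invariance, measurement error, metric entropy, minimax risk, plug-in estimation.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent copies of $X=U+Z$, where $U$ has an unknown density $g$ in a class $\mathcal G$ and the independent error $Z$ has a known density $h$. The variables may be real numbers or angles modulo $2\pi$. Write $f=g*h$, and let $\varphi_g,\varphi_h,\varphi_f$ be the characteristic functions.

Stefanski (1990) found the asymptotic mean integrated squared error of deconvolving kernel estimators under supersmooth errors. He observed that the best of them is not the deconvolution of the best kernel estimator of $f$. He called this a lack of invariance, traced it to Rice (1986), and linked it to the choice of kernel, since the two optimal bandwidths agree for the kernel $(\pi x)^{-1}\sin x$ (Stefanski and Carroll, 1990). This leaves open whether lack of invariance is a defect of particular estimators or a feature of the problem.

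Any norm of a linear transform of $\hat g-g$, such as $\hat f-f$, is a seminorm of $\hat g-g$. Full invariance therefore means optimality in every seminorm $N$. Define

$$R_n(N)=\inf_{\hat g}\sup_{g\in\mathcal G}\{EN^2(\hat g-g)\}^{1/2},\qquad 
\Pi_n=\inf_{\hat g}\ \sup_N\ \sup_{g\in\mathcal G}\frac{\{EN^2(\hat g-g)\}^{1/2}}{R_n(N)},\tag{1.1}$$

where $N$ ranges over seminorms with $0<R_n(N)<\infty$. The number $\Pi_n\ge1$ will be called the *price of invariance*.

Minimax rates for particular losses are given by Carroll and Hall (1988), Fan (1991), Efromovich (1997) and Lounici and Nickl (2011). Juditsky and Nemirovski (2020) treat broad families of norms with estimators tailored to the norm. Wahba and Wang (1990) ask when a smoothing parameter is insensitive to the loss. Efromovich (1998) obtains simultaneous optimality for derivatives, and Donoho et al. (1995) obtain simultaneous near-optimality over scales of smoothness norms. The closest work is that of Bickel and Ritov (2003), who show that a rate-optimal density estimator cannot also be efficient for all bounded linear functionals. None of these papers determines $\Pi_n$.

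Here $\Pi_n$ is studied for identifiable classes lying between two multiples of a compact symmetric convex set. Section 2.1 gives its exact order for ellipsoids, together with a necessary and sufficient condition for it to be bounded. For Sobolev classes on the circle, invariance is attainable under normal errors and impossible under Laplace errors. Within Stefanski's family of errors the boundary is the Cauchy law. Section 2.2 treats other convex sets, for which entropy and approximation conditions yield two-sided bounds with best possible exponents.

## 2. Asymptotic Results

Fix $g_0\in\mathcal G$, let $f_0=g_0*h$, and let $H=L^2(f_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. The following condition is assumed throughout.

**(A1)** Convolution with $h$ is one-to-one on the span of $\mathcal G$. The densities of $X$ are $f=(1+v)f_0$, $v\in V$, where $K\subset V\subset LK$ for some $L\ge1$ and some compact convex set $K=-K\ne\{0\}$ in $H$.

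Since $1\pm v\ge0$, each $v\in K$ is bounded by one in absolute value. Hence $f\le(1+L)f_0$.

Let $S$ be the span of $K$, and let $\|\cdot\|_K$ be the norm on $S$ with unit ball $K$. The correspondence $g-g_0\leftrightarrow v$ is linear and one-to-one, so (1.1) can be read in terms of $v$. Estimators are Borel maps into $S$, and losses are Borel seminorms on $S$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $N$. The proofs use the notation and lemmas of Section 3.

### 2.1. Ellipsoids

If $\mathcal G$ is a ball about $g_0$ in a Hilbert norm, then $V$ is an ellipsoid whose semi-axes are the singular values of the convolution operator.

**THEOREM 2.1.** Let (A1) hold with $K=\{\sum\theta_je_j:\sum\theta_j^2/\mu_j^2\le1\}$, where the $e_j$ are orthonormal and $\mu_1\ge\mu_2\ge\cdots>0$. Let $d_n$ be the largest $d$ for which $\sum_{j\le d}\mu_j^{-2}\le n^2\mu_d^2$, or zero if there is none. Then for all $n$,

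$$\Pi_n\asymp\Big(1+n^{-1}\sum_{j\le d_n}\mu_j^{-2}\Big)^{1/2},\tag{2.1}$$

with constants depending only on $L$. This order is attained by

$$\hat v=\sum_{j\le d_n}Y_je_j,\qquad Y_j=n^{-1}\sum_ie_j(X_i).\tag{2.2}$$

**COROLLARY 2.1.1.** In Theorem 2.1, $\sup_n\Pi_n<\infty$ if and only if the number of $\mu_j$ in $(r,2r]$ is bounded over $r>0$.

**COROLLARY 2.1.2.** On the circle, let $\mathcal G$ consist of all densities with $\sum|j|^{2s}|\varphi_g(j)|^2\le B$, where $s>1/2$ and $B>0$. Let $\varphi_h$ have no zeros.

(i) If $|\varphi_h(j)|\asymp j^{-\beta}$, then $\Pi_n\asymp n^{1/(8s+8\beta+2)}$.

(ii) If $1/|\varphi_h(j)|\asymp j^\beta\exp(\gamma j^\delta)$ with $\gamma,\delta>0$, then $\Pi_n\asymp1$ for $\delta\ge1$, and $\Pi_n\asymp(\log n)^{(1-\delta)/(4\delta)}$ for $\delta<1$.

**PROOF.** Put $d=d_n$, $c_j=n\mu_j^2$ and $t=\sum_{j\le d}1/c_j$, with $c_{d+1}=0$ if there are no further axes. By the definition of $d$, $c_{d+1}\le t+1$, and $t\le c_d$ when $d\ge1$.

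For $j=d+1-i$ it follows that $i/c_j\le t\le c_j$, so $c_j\ge i^{1/2}$. Members of $K$ are bounded by one, so $\sum_{j\le d}\mu_j^2e_j^2\le1$ almost everywhere. Lemma 3.2(ii), applied to $e_d,\ldots,e_1$, gives $\Lambda\le C$. Also $\ell^2\le\sum_{j\le d}\mu_j^{-2}=nt$.

Fix $N$ and let $R=R_n(N)$. The bias of (2.2) lies in $LK$ and has $H$-norm at most $L\mu_{d+1}$. By Lemma 3.1(i), its $N$-seminorm is at most $3LR(1+c_{d+1}^{1/2})$. The centered part $D$ satisfies $E\|D\|_K^2\le(1+L)t$. Lemmas 3.1(ii) and 3.3 therefore give $EN^2(D)\le C(1+t)R^2$. This proves the upper bound.

For the lower bound, suppose that $d\ge1$ and apply Lemma 3.4 with $b_j=1/c_j$. Here $\sum b_j=t$, $|b|^2\le t/c_d\le1$ and $w^2=t/n$. Thus $t\le C\Pi_nt^{1/2}$, and (2.1) follows because $\Pi_n\ge1$.

For Corollary 2.1.1, note that $c_j\ge1$ for $j\le d$. If the counts are bounded, $t$ is therefore bounded by a geometric series. Conversely, let $m$ axes lie in $(r,2r]$, so that $r<1$, and take $n=\lceil m^{1/2}/r^2\rceil$. These axes have $m^{1/2}<c_j\le8m^{1/2}$. If all their indices are at most $d$, then $t\ge m^{1/2}/8$. Otherwise $t+1\ge c_{d+1}>m^{1/2}$.

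For Corollary 2.1.2, take $g_0$ uniform. A small Sobolev ball about $g_0$ consists of densities, so (A1) holds. Frequency $j$ contributes two axes proportional to $j^{-s}|\varphi_h(j)|$. In case (i), with $\sigma=s+\beta$, one finds $d\asymp n^{2/(4\sigma+1)}$ and $t\asymp n^{1/(4\sigma+1)}$. In case (ii), Corollary 2.1.1 applies if $\delta\ge1$. If $\delta<1$, then $\mu_{d+1}\asymp\mu_d$ and $\sum_{j\le d}\mu_j^{-2}\asymp d^{1-\delta}\mu_d^{-2}$. Hence $t\asymp c_d\asymp d^{(1-\delta)/2}$, with $d\asymp(\log n)^{1/\delta}$. ////

**Remarks:** 1) In Corollary 2.1.2, estimator (2.2) is essentially the periodic form of the estimator with kern $(\pi x)^{-1}\sin x$. For wrapped normal or Cauchy errors, one deterministic cut-off makes it minimax, within one constant, for $f$, for $g$, for the distribution function, in every $L^p$ norm, and for every linear functional of finite minimax risk.

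2) In case (i) the best invariant cut-off is $n^{2/(4\sigma+1)}$, whereas the cut-off for integrated squared error is $n^{1/(2\sigma+1)}$. The former is the one used in minimax testing (Ingster, 1993).

3) The failure in case (i) is already visible with Stefanski's two losses, applied after linear filtering. Lemma 3.4 uses only two kinds of loss. One is $\|\cdot\|_K$, which is the $L^2$ norm of a filtered error. The other is $|\langle u,\cdot\rangle|$ for trigonometric polynomials $u$ of degree $O(d_n)$, which is at most the uniform norm $\sup_z|\langle u(\cdot-z),\cdot\rangle|$. By Lemma 3.2 and the usual bound for the maximum of a Gaussian trigonometric polynomial, that norm has minimax risk $O\{\|u\|_2(\log n/n)^{1/2}\}$. Restricting (1.1) to filtered $L^2$ and uniform norms thus lowers the price by at most a factor $C(\log n)^{1/2}$.

### 2.2. General Convex Classes

Invariance under very smooth errors does not depend on Hilbert structure.

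**THEOREM 2.2.** On the circle, let (A1) hold with $g_0$ uniform and $K$ invariant under translations. Put $\mu_j=\sup_{v\in K}|\varphi_f(j)|$ for $j\ge1$. If the number of $\mu_j$ in $(r,2r]$ is bounded over $r>0$, then $\sup_n\Pi_n<\infty$.

This covers the densities in a Hölder ball about $g_0$ of any order $s>0$ under wrapped normal or Cauchy errors, since then $\mu_j\asymp j^{-s}|\varphi_h(j)|$.

**PROOF OF THEOREM 2.2.** Averaging the translates $v(\cdot-z)$ with weight $\cos jz$ shows that $K$ contains every harmonic of frequency $j$ and amplitude $\mu_j$. Let $e$ be the normalized sines and cosines at the $O(\log2n)$ frequencies with $\mu_j\ge n^{-1/2}$.

Summing geometric series shows that $\ell\le Cn^{1/2}$ and that every $v\in V$ lies within $Cn^{-1/2}$ of the span of $e$. Lemma 3.2(i) gives $\Lambda\le C$. By Lemmas 3.1 and 3.3, the estimator $\tau(\sum Y_je_j)$ has risk at most $CR_n(N)$ for every $N$. ////

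The next result needs no translation invariance. It uses the following condition.

**(A2)** For each $n$ there is a subspace $E_n\subset H$ whose members satisfy $\int uf_0=0$ and $\|u\|_\infty^2\le Cn\|u\|_2^2$, and every $v\in K$ lies within $Cn^{-1/2}$ of $E_n$.

Necessarily $\dim E_n\le Cn$. There are two simple sufficient conditions for (A2).

- On the circle it holds whenever $g_0$ is bounded away from zero and infinity and $\varphi_h(j)=O(|j|^{-1/2})$. Take the trigonometric polynomials of degree at most $n$ with zero integral, divided by $f_0$.
- On the line it holds whenever the members of $K$ have uniformly bounded variation. Take centered step functions on $n$ intervals of equal $f_0$-probability. An example is Laplace error with $U$ confined to a bounded interval.

Let $M(\epsilon)$ be the least number of balls of radius $\epsilon$ in $H$ that cover $K$.

**THEOREM 2.3.** Assume (A1) and (A2), and let $\sigma>1/2$.

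(i) If $\log M(\epsilon)=O(\epsilon^{-1/\sigma})$, then $\Pi_n=O(n^{1/(6\sigma+1)}\log n)$.

(ii) If $\log M(\epsilon)\asymp\epsilon^{-1/\sigma}$ as $\epsilon\to0$, then $\Pi_n\ge n^{1/(8\sigma+2)}(\log n)^{-C}$ for all large $n$.

(iii) For each $\sigma\ge1$, the hypotheses of (ii) hold in a model with $\Pi_n\asymp n^{1/(8\sigma+2)}$, and in another with $\Pi_n\ge cn^{1/(6\sigma+1)}/\log n$ for all large $n$.

**PROOF OF THEOREM 2.3.** Let $n$ be large and let $E$ be the space in Lemma 3.5. By Lemma 3.2(i), every orthonormal system in $E$ has $\Lambda\le C\log n$.

(i) Apply Lemma 3.5 with $k=n^{3/(6\sigma+1)}$. Then

$$\ell(F)\le Cn^{1/2}k^{1/3},\qquad w(E\ominus F)\le Cn^{-1/2}k^{2/3}\log n.$$

The component of $v$ in $F$ will be estimated without bias, and its component in $E\ominus F$ nonlinearly.

Let $P'$ project onto $E\ominus F$, and put $\epsilon=n^{-1/2}k^{1/3}\log n$. By (3.4), $P'V$ has an $\epsilon$-net of at most $\exp(Ck^{2/3})$ points. For each normalized difference $u$ of two net points, let $m_u$ be the median of the means of $u(X_i)$ over $J=\lceil C(k^{2/3}+\log n)\rceil$ disjoint groups of size $\lfloor n/J\rfloor$. This device is reviewed by Lugosi and Mendelson (2019). Since $\operatorname{var}u(X)\le1+L$, the inequalities of Chebyshev and Hoeffding give

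$$\max_u|m_u-\langle u,v\rangle|\le C(J/n)^{1/2}$$

with probability at least $1-1/n$.

Let $y$ be a net point minimizing $\max_u|\langle u,y\rangle-m_u|$. On the event above, comparison with the net point nearest to $P'v$ gives $\|y-P'v\|_2\le3\epsilon+C(J/n)^{1/2}$. The distance never exceeds $2L$, so $E\|y-P'v\|_2^2\le C\epsilon^2$.

Let $e$ be an orthonormal basis of $F$ and put $x=\sum Y_je_j+y$. By (A2), $x-v$ is the sum of $D$ and a term whose mean squared $H$-norm is $O(\epsilon^2)$. Lemmas 3.1 and 3.3 show that $\tau(x)$ has risk at most $Ck^{1/3}(\log n)R_n(N)$ for every $N$.

(ii) Let $k=\lceil n^{2/(4\sigma+1)}\rceil$, $k_1=k(\log n)^2$ and $k_2=k(\log n)^A$, where $(A-2)(2\sigma-1)>2$. Let $F_0$ and $F_2$ be the subspaces that Lemma 3.5 gives for $k$ and $k_2$.

Put $\epsilon=k_1^{-\sigma}$, so that $n^{1/2}\epsilon\to\infty$. Cover the projection of $K$ on $F_2$ by a volume argument, and its projection on $E\ominus F_2$ by (3.4). This gives

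$$ck_1\le\log M(3\epsilon)\le C\dim F_2\,\log n+Ck_1(k_1/k_2)^{2\sigma-1}(\log n)^2.$$

The last term is $o(k_1)$, so $\dim F_2\ge ck\log n$. As $\dim F_0\le Ck$, the space $F_2\cap F_0^\perp$ contains an orthonormal system of size $k$.

For this system, $\ell\le Ck_2^{\sigma+1/2}$, and $w\le Ck^{1/2-\sigma}\log n$ when all $b_j=1$. Since $n^{1/2}\asymp k^{\sigma+1/4}$, Lemma 3.4 yields $k\le\Pi_nk^{3/4}(\log n)^C$.

(iii) The entropy of both models below is given by Carl (1981): if $\mu_j\asymp j^{-r}$ with $r>0$ and $1\le p\le2$, the set $\{\sum|\theta_j/\mu_j|^p\le1\}$ has $\log M(\epsilon)\asymp\epsilon^{-1/(r+1/p-1/2)}$. The first model is that of Corollary 2.1.2(i) with $s+\beta=\sigma$, for which trigonometric polynomials give (A2).

For the second, let $e_j$ be the nonconstant trigonometric basis and take

$$\mathcal G=\Big\{(2\pi)^{-1}\big(1+\textstyle\sum t_je_j\big):\sum|t_j|\le1/2\Big\},\qquad\varphi_h(j)=(1+|j|)^{1/2-\sigma}.$$

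This $h$ is a density by Pólya's convexity criterion. Here $V=K=\{\sum\theta_je_j:\sum|\theta_j|/\mu_j\le1\}$, with $\mu_j\asymp j^{1/2-\sigma}$ nonincreasing. Condition (A2) holds, and $1+v\ge1/4$ on $K$.

Let $m$ be the least integer for which $a=\mu_{2m^3}/m^2$ is at most $1/(n^{1/2}\log n)$. Then $a\asymp1/(n^{1/2}\log n)$ and $m\asymp(n^{1/2}\log n)^{2/(6\sigma+1)}$. Divide the indices $m^3<j\le2m^3$ into $m^2$ blocks of size $m$. Choose an index $J_b$ uniformly from each block, independently, and put $v=a\sum_be_{J_b}\in K$.

Take an estimator whose ratio in (1.1) is $\Pi$, and write $T_j=\langle\hat v,e_j\rangle$. By (3.7),

$$E\sum_bT_{J_b}\ge m^2a-C\Pi mn^{-1/2}.\tag{2.3}$$

Fix the other blocks and compare the choices $J_b=j$ and $J_b=j'$. The log likelihood ratio is a sum of $n$ independent terms, each $O(a)$ and of mean $O(a^2)$. By Hoeffding's inequality it exceeds one with probability at most $\exp\{-c(\log n)^2\}$. The Cauchy–Schwarz inequality and (3.7) then give

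$$E_j|T_j|\le3E_{j'}|T_j|+C\Pi n^{-2}.$$

Average over $j$, $j'$ and the other blocks, and sum over $b$. Since $\sum_{m^3<j\le2m^3}|T_j|\le Cm^2a\|\hat v\|_K$, the result is

$$E\sum_b|T_{J_b}|\le C\Pi(ma+m^2n^{-2}).$$

Comparison with (2.3) gives $\Pi\ge cm/\log n$. ////

**Remarks:** 1) Entropy of order $\epsilon^{-1/\sigma}$ corresponds to the rate $n^{-\sigma/(2\sigma+1)}$ for estimating $f$ in the norm of $H$ (Yang and Barron, 1999). Under the conditions of part (ii), such a rate in the direct problem forces a polynomial lack of invariance, whatever the shape of $K$.

2) The exact exponent for an arbitrary individual $K$ is not determined here. Nor does (A1) cover Sobolev classes on the whole line with unrestricted tails.

## 3. Some Technical Lemmas

Below, $\xi$ is a standard normal vector, $q$ is a seminorm, $|\cdot|$ is Euclidean length, and $\|A\|$ is the operator norm. Three standard Gaussian inequalities are needed (Pisier, 1986, 1989):

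$$Eq^r(A\xi)\le\|A\|^rEq^r(\xi)\quad(r=1,2),\qquad\text{and hence}\quad q^2(\theta)\le|\theta|^2Eq^2(\xi);\tag{3.1}$$

$$Eq^2(\xi)\le C\{Eq(\xi)\}^2;\tag{3.2}$$

$$Eq\{\Psi(\xi)\}\le(\pi/2)\sup\|\nabla\Psi\|\,Eq(\xi)\quad\text{for odd }C^1\text{ maps }\Psi.\tag{3.3}$$

The last is the Maurey–Pisier inequality combined with (3.1). In addition, by Sudakov's inequality, a set $T\subset\mathbb R^d$ has an $\epsilon$-net whose cardinality has logarithm at most

$$C\epsilon^{-2}E\sup_{x\in T}\langle x,\xi\rangle^2.\tag{3.4}$$

Given a loss $N$ with $R=R_n(N)\in(0,\infty)$, define two seminorms on $H$:

$$\nu(x)=\inf_{y\in S}\{\|y\|_K+n^{1/2}\|x-y\|_2\},$$

$$\tilde N(x)=\inf_{y\in S}\big[N(y)+3R\{\|y\|_K+n^{1/2}\|x-y\|_2\}\big].$$

Enumerate the rational multiples of a countable dense subset of $K$. Let $\tau(x)$ be the first such $y$ with $\|y\|_K+n^{1/2}\|x-y\|_2<\nu(x)+1$. The map $\tau$ is Borel and does not depend on $N$.

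The first lemma reduces an arbitrary loss to the continuous seminorm $\tilde N$.

**LEMMA 3.1.** For $y\in S$, $x\in H$ and $v\in V$:

(i) $N(y)\le3R(\|y\|_K+n^{1/2}\|y\|_2)$;

(ii) $\tilde N(x)\le3Rn^{1/2}\|x\|_2$ and $N(y)\le\tilde N(y)+3R\|y\|_K$;

(iii) $N\{\tau(x)-v\}\le2\tilde N(x-v)+3R(2L+1)$.

**PROOF.** For (i), normalize so that $\|y\|_K+n^{1/2}\|y\|_2=1$. Then $y\in K$, and the likelihood ratio of $y$ against $0$ has second moment $(1+\|y\|_2^2)^n<4$. Every estimator therefore satisfies

$$N(y)\le E_yN(\hat v-y)+2\{E_0N^2(\hat v)\}^{1/2}.$$

The first part of (ii) is immediate. For the second, use $N(y)\le N(y')+N(y-y')$, apply (i) to $y-y'$, and minimize over $y'$.

By (ii),

$$N\{\tau(x)-v\}\le\tilde N(x-v)+3R\{\nu(x)+1+L\}.$$

Now $\nu(x)\le\nu(x-v)+L$ and $3R\nu\le\tilde N$, which proves (iii). ////

Next let $e=(e_1,\ldots,e_d)^T$ be orthonormal in $H$, with $\int e_jf_0=0$. Write $\theta\cdot e=\sum\theta_je_j$, define $Y_j$ as in (2.2), and put

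$$D=\sum_j(Y_j-\langle v,e_j\rangle)e_j,\qquad\ell^2=E\nu^2(\xi\cdot e),$$

$$\Gamma=n^{-1}\sum_ie(X_i)e(X_i)^T,\qquad\Lambda=1+\sup E\|\Gamma\|.$$

The supremum is over random samples from densities bounded by $(1+L)f_0$.

**LEMMA 3.2.** For every such sample the following hold.

(i) If $\sum e_j^2\le\kappa n$, then $E\|\Gamma-E\Gamma\|\le C\{\kappa\log2d+(\kappa\log2d)^{1/2}\}$.

(ii) If $\sum j^{1/2}e_j^2\le n$, then $\Lambda\le C$.

(iii) If $\omega$ is a function with $|\omega|\le2$, then

$$Eq^2\Big[n^{-1/2}\sum_i\{\omega e(X_i)-E\,\omega e(X_i)\}\Big]\le C\Lambda\,Eq^2(\xi).$$

**PROOF.** Rudelson's (1999) inequality states that, for fixed $y_i\in\mathbb R^d$ and independent random signs,

$$E\Big\|\sum\pm y_iy_i^T\Big\|\le C(\log2d)^{1/2}\max|y_i|\,\Big\|\sum y_iy_i^T\Big\|^{1/2}.$$

Since $\|E\Gamma\|\le1+L$, symmetrization shows that $\Delta=E\|\Gamma-E\Gamma\|$ satisfies $\Delta^2\le C\kappa(\log2d)(\Delta+1+L)$. This gives (i).

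For (ii), let $m_0=1$, $m_1=2$, and $m_{k+1}=m_k^4$ for $k\ge1$. Let $I_k=\{j:m_k\le j<m_{k+1}\}$, and note that $\sum_{j\ge m_k}e_j^2\le nm_k^{-1/2}$. By (i), the principal submatrix of $\Gamma-E\Gamma$ on $I_k\cup I_{k+1}$ has expected norm at most $Cm_k^{-1/5}$. The submatrix with rows in $I_k$ and columns $j\ge m_{k+2}$ has expected squared Frobenius norm at most

$$(1+L)m_{k+1}m_{k+2}^{-1/2}=(1+L)/m_{k+1}.$$

These submatrices and their transposes account for all blocks, and the bounds on their norms are summable.

For (iii), symmetrize and replace the signs by normal multipliers, at the cost of a constant. Given the data, the resulting vector is normal with covariance at most $4\|\Gamma\|I$. Apply (3.1). ////

The next two proofs use an extension of the model to all of $H$. Choose a smooth function $\psi$ with $\psi(z)=z$ for $|z|\le1/8$, $|\psi|\le1/4$, $|\psi'|\le1$ and $|\psi''|\le C$. For $x\in H$ put

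$$p_x=1+\psi(x)-\int\psi(x)f_0\in[1/2,3/2].$$

Let $E^x$ denote expectation for a sample from $p_xf_0$. If $v\in K/8$, then $p_v=1+v$ and $\|p_x-p_v\|_2\le\|x-v\|_2$. The likelihood ratio of the samples then has second moment at most $\exp(2n\|x-v\|_2^2)$. Hence, for any statistic $T$,

$$E^x|T|\le\tfrac32(E_vT^2)^{1/2}\quad\text{whenever}\quad\|v\|_K+n^{1/2}\|x-v\|_2\le1/8.\tag{3.5}$$

The following lemma compares sampling noise with the minimax risk, with a constant that is the same for all losses.

**LEMMA 3.3.** For $v\in V$, $\;E_v\tilde N^2(D)\le C\Lambda^2(1+\ell^2/n)R^2$.

**PROOF.** Put $x(\theta)=(n+\ell^2)^{-1/2}\theta\cdot e$, $q(\theta)=\tilde N\{x(\theta)\}$ and $m=Eq(\xi)$. By Lemma 3.2(iii) and (3.2), it suffices to show that $m\le C\Lambda^{1/2}R$. Assume $m>0$. The plan is to construct two draws from one posterior distribution that are far apart in $q$.

Let $a$ be a small absolute constant. Give $\theta$ the standard normal prior, and draw the sample $\mathbf X$ from $p_{ax(\theta)}f_0$. Let $\hat v$ be an estimator with maximal risk at most $2R$. Call $(\theta,\mathbf X)$ *good* if

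$$a[\nu\{x(\theta)\}+1]\le1/8\qquad\text{and}\qquad N[\hat v-a\tau\{x(\theta)\}]\le R/a.$$

Since $E\nu\{x(\theta)\}\le1$, Markov's inequality and (3.5) show that this fails with probability at most $16a+3a=19a$. If $(\theta,\mathbf X)$ and $(\theta',\mathbf X)$ are both good, the definition of $\tilde N$ gives

$$a\,q(\theta-\theta')\le2R/a+3R/4.\tag{3.6}$$

The posterior density is proportional to $\exp(-W)$, where

$$W(\theta)=|\theta|^2/2-\sum_i\log p_{ax(\theta)}(X_i).$$

For a unit vector $\eta$, put $u=x(\eta)$. The second derivative of the $i$th logarithm in direction $\eta$ is at most $C\{u^2(X_i)+\|u\|_2^2\}$ in absolute value. Therefore $\sup_\theta\|\nabla^2W\|\le C(1+\|\Gamma\|)$. With probability at least $1-a$, this is at most $\rho=C\Lambda/a$.

Let $\zeta$ be an independent standard normal vector, and solve

$$\ddot\theta_t=-\nabla W(\theta_t),\qquad\theta_0=\theta,\quad\dot\theta_0=\zeta.$$

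The flow preserves Lebesgue measure and the energy $W(\theta)+|\zeta|^2/2$. So $(\theta_t,\mathbf X)$ has the same law as $(\theta,\mathbf X)$ for each $t$.

Take $t=(a/\rho)^{1/2}$. The Jacobian $J_t=\partial\theta_t/\partial\zeta$ solves $\ddot J=-(\nabla^2W)J$ with $J_0=0$ and $\dot J_0=I$. When the Hessian is bounded by $\rho$, successive approximation gives

$$\|J_{\pm t}\mp tI\|\le\rho^{-1/2}\sinh(\rho^{1/2}t)-t\le at/2.$$

By time reversal, $\Psi(\zeta)=\theta_t-\theta_{-t}-2t\zeta$ is odd in $\zeta$, and the last display gives $\|\nabla\Psi\|\le at$. By (3.3), the conditional probability that $q(\Psi)>tm/2$ is at most $4a$.

By (3.2) and the Paley–Zygmund inequality, $\Pr\{q(\zeta)\ge m/2\}\ge c_0$ for an absolute constant $c_0>0$. Choose $a<c_0/43$. Then, with positive probability, both $(\theta_t,\mathbf X)$ and $(\theta_{-t},\mathbf X)$ are good and $q(\theta_t-\theta_{-t})\ge tm/2$. Now (3.6) gives $m\le CR/t\le C\Lambda^{1/2}R$. ////

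Only two kinds of loss are needed to bound $\Pi_n$ from below. The zero estimator shows that $R_n(\|\cdot\|_K)\le L$. The sample mean of $u(X)-\int uf_0$ estimates $\langle u,v\rangle$ without bias and with variance at most $(1+L)\|u\|_2^2/n$. An estimator whose ratio in (1.1) is $\Pi$ therefore satisfies, for all $v\in K$ and $u\in H$,

$$E_v\|\hat v\|_K^2\le C\Pi^2,\qquad E_v\langle u,\hat v-v\rangle^2\le C\Pi^2\|u\|_2^2/n.\tag{3.7}$$

The next proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The prior score and the likelihood score are bounded in different norms.

**LEMMA 3.4.** Let $b_j\ge0$ and $w^2=E\sup_{v\in K}\langle v,\sum b_j\xi_je_j\rangle^2$. Then

$$\sum b_j\le C\Pi_n\{n^{-1/2}\ell\,|b|+(n\Lambda)^{1/2}w\}.$$

**PROOF.** Let $\hat v$ have ratio $\Pi<\infty$. Put $\epsilon=1/(32\ell)$, $x=\epsilon\,\xi\cdot e$ and $\chi(\xi)=\{1-16\nu(x)\}_+$. Then $E\chi\ge1/2$, and $|\nabla\chi|\le1/2$ by (3.1). Where $\chi>0$, (3.5) and (3.7) give

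$$E^x\|\hat v\|_K\le C\Pi,\qquad E^x|\langle u,\hat v-x\rangle|\le C\Pi n^{-1/2}\|u\|_2\quad(u\in H).\tag{3.8}$$

Let $T=\hat v$ if $\|\hat v\|_K\le6C\Pi$, and $T=0$ otherwise. Where $\chi>0$, truncation occurs with probability at most $1/6$.

Given $\xi$, draw the sample from $p_xf_0$. Its score with respect to $\xi$ is

$$\mathbf s=\epsilon\sum_i\frac{\psi'\{x(X_i)\}e(X_i)-\bar e}{p_x(X_i)},\qquad\bar e=\int\psi'(x)\,e\,f_0,\qquad|\bar e|\le1.$$

Put $u=\sum b_j(\xi_j\chi-\partial_j\chi)e_j$, which vanishes almost everywhere on $\{\chi=0\}$. Apply Gaussian integration by parts in $\xi_j$ to $\chi\,E^x\langle T-x,e_j\rangle$, multiply by $b_j$, and sum. This gives

$$\epsilon\,E\chi\sum b_j=E\Big\{\chi\Big\langle T,\sum b_j\mathbf s_je_j\Big\rangle\Big\}-E\langle u,T-x\rangle.\tag{3.9}$$

Let $q(\theta)=\sup_{v\in K}\langle v,\sum b_j\theta_je_j\rangle$. The score has mean zero, so its two parts may be centered separately. Apply Lemma 3.2(iii) to the first part, and the bound $q(\bar e)\le w$ from (3.1) to the second. This shows that $E^xq(\mathbf s)\le C\epsilon(n\Lambda)^{1/2}w$. The first term on the right of (3.9) is thus at most $C\Pi\epsilon(n\Lambda)^{1/2}w$.

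For the second term, note that $u$ is fixed given $\xi$, and that

$$E\|u\|_2\le\tfrac32|b|,\qquad E|\langle u,x\rangle|\le\tfrac32\epsilon\sum b_j.$$

Separating the event of truncation and using (3.8),

$$|E\langle u,T-x\rangle|\le C\Pi n^{-1/2}|b|+\tfrac14\epsilon\sum b_j.$$

The left side of (3.9) is at least $\frac12\epsilon\sum b_j$, and the result follows. ////

The last lemma splits a convex class into directions in which it is wide and directions in which it is thin. For a subspace $F$ with orthonormal basis $e$, let $\ell(F)=\ell$ and $w^2(F)=E\sup_{v\in K}\langle v,\xi\cdot e\rangle^2$. Both increase with $F$, by (3.1).

The proof is a penalized form of the classical $\ell$-position argument. It uses Pisier's $K$-convexity bound (Pisier, 1989, Chapters 2 and 3): for a norm $q$ on $\mathbb R^d$ with dual norm $q_*$, and any matrix $B$,

$$\{Eq_*^2(B\xi)\}^{1/2}\le C\log(2d)\,\sup\{\operatorname{tr}(B^TA):Eq^2(A\xi)\le1\}.\tag{3.10}$$

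**LEMMA 3.5.** Assume the hypotheses of Theorem 2.3(i). Let $P$ project onto $E_n$, and let $E$ be the span of $PK$. For every $k\ge1$ there is a subspace $F\subset E$ with

$$\dim F\le Ck,\qquad\ell(F)\le Ck^{\sigma+1/2},\qquad w(E\ominus F)\le Ck^{1/2-\sigma}\log2n.$$

**PROOF.** Let $q$ be the norm on $E$ with unit ball $PK$. By (A2), $\nu\le Cq$. For operators $A$ on $E$ write $\lambda(A)=\{Eq^2(A\xi)\}^{1/2}$. With $\eta=k^{1/2-\sigma}$, let $A$ minimize

$$\tfrac12\operatorname{tr}\{(I-A)^T(I-A)\}+\eta\lambda(A).$$

Neither term increases when $A$ is replaced by $(AA^T)^{1/2}$ and eigenvalues above one are then lowered to one. So $A$ may be taken symmetric, with eigenvalues $1\ge a_1\ge a_2\ge\cdots\ge0$.

The first-order conditions are $\operatorname{tr}\{(I-A)B\}\le\eta\lambda(B)$ for all $B$, with equality at $B=A$. Writing $t=\lambda(A)$ and using (3.10),

$$\eta t\le\sum a_j,\qquad[Eq_*^2\{(I-A)\xi\}]^{1/2}\le C\eta\log2n.\tag{3.11}$$

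If $t=0$, take $F=\{0\}$. Otherwise $A\xi/(2t)$ lies in $PK$ with probability at least $3/4$. For $a_j>0$, a bound on the density of its first $j$ coordinates shows that any ball of radius $r_j=a_jj^{1/2}/(10t)$ has probability at most $\exp(-j)$. Hence $\log M(r_j)\ge j/2$, and the entropy assumption gives $a_j\le Ctj^{-\sigma-1/2}$.

Since $\sigma>1/2$,

$$\sum a_j\le\sum\min(1,Ctj^{-\sigma-1/2})\le Ct^{1/(\sigma+1/2)}.$$

Together with (3.11), this yields $t\le Ck^{\sigma+1/2}$ and $\sum a_j\le Ck$.

Let $F$ be spanned by the eigenvectors with $a_j\ge1/2$. Then $\dim F\le2\sum a_j$. By (3.1), $\ell(F)\le Ct$, and $w(E\ominus F)$ is at most twice the second quantity in (3.11). ////
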